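\documentclass[journal,a4paper,twocolumn,10pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\p}{\mathrm{p}}
\newcommand{\len}{\mathrm{l}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Rs}{\mathcal{R}^{*}_{\min}}
\newcommand{\pmin}{p_{\min}}

\begin{document}

\title{A Short Proof of the Lower Bound on Huffman Redundancy with Partially Known Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider binary Huffman codes for finite sources in which $m\ge1$ probabilities are known, the smallest being $\pmin$, and a total probability $\beta>0$ is left unspecified. Blanes, Hern\'andez-Cabronero, Serra-Sagrist\`a and Marcellin proved that the least possible redundancy is attained with at most $c=\lceil\beta/\pmin\rceil$ further symbols. We give a short proof of their theorem from the Kraft and log-sum inequalities, by shortening a single codeword by one bit. The same proof gives a formula for the minimum and lowers $c$ to $1+\lfloor\log_2 c\rfloor$. As an application, we prove their conjectured expression for two known probabilities.
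\end{abstract}

\begin{IEEEkeywords}
Huffman code, redundancy, lower bounds, Kraft inequality.
\end{IEEEkeywords}

\section{Introduction}\label{s:intro}

\IEEEPARstart{C}{onsider} a discrete memoryless source $B$ with a finite number $|B|\ge2$ of symbols, each symbol $b$ having probability $\p(b)>0$. A binary prefix-free code $C$ with codeword lengths $\len_C(b)$ has redundancy
\begin{equation}\label{e:red}
\R_C(B)=\sum_{b\in B}\p(b)\log\frac{\p(b)}{2^{-\len_C(b)}},
\end{equation}
which is its average length minus the entropy of $B$. Throughout, $\log$ has base $2$, and $\R_H(B)$ is the redundancy of a Huffman code for $B$.

Much work has gone into bounding $\R_H(B)$ from partial information on $B$. In terms of the largest probability, an upper bound is given in~\cite{Gal78}, and tight lower bounds are given in~\cite{Joh80} for values of at least $0.4$ and in~\cite{MA87} for all values. In~\cite{MPK12}, tight bounds are found when the one known probability has arbitrary rank.

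Blanes et al.~\cite{BHSM19} allow any set $X$ of $m$ symbols to have known probabilities $p_1,\dots,p_m$. Their main theorem \cite[Theorem~2]{BHSM19} states that the least Huffman redundancy over all sources containing $X$ is zero for $m=0$, and is otherwise attained by a source with at most
\begin{equation}\label{e:T}
\mathcal{T}(X)=m+\left\lceil\frac{1-\sum_i p_i}{\min_i p_i}\right\rceil
\end{equation}
symbols. Their proof is the only earlier one that we know. For each alphabet size, it obtains the minimum by enumerating code trees and applying Lagrange multipliers. A counting lemma then finds two unlikely unknown symbols in any source that is too large. A second lemma compares two runs of the Huffman algorithm to show that these symbols may be merged, and the reduction is iterated.

The contribution of this paper is a direct proof, consisting of Lemma~\ref{l:F} and Theorem~\ref{t:main}. We minimize over the $m$ codeword lengths of the known symbols instead of over sources. The binary expansion of the Kraft sum that they leave unused gives an extremal source, with one unknown symbol for each digit $1$. If there were many such digits, it would pay to shorten the longest known codeword by one bit. No enumeration of trees, Lagrange multipliers, analysis of the Huffman algorithm or induction on the alphabet is needed, and the resulting threshold is logarithmic in the quotient in~\eqref{e:T}.

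Several ingredients have appeared before. The function $F$ that we minimize is, for $m=1$, the one in \cite{MA87} and \cite[Theorem~2]{MPK12}, and its values at consecutive lengths are compared in \cite[Remark~1]{MPK12}. For general $m$, it is the optimum for a fixed tree in \cite[Section~II-B]{BHSM19}, where the probabilities used in Lemma~\ref{l:F}(b) are also found. Lotker and Vit\'anyi~\cite{LV06} study a different problem, in which the source is fully known and some lengths are prescribed. Their Lemma~2 is essentially our Lemma~\ref{l:F}(a), and their ``free stubs'' correspond to our binary digits. What we add is the use of these ingredients to eliminate the unknown symbols from the problem, together with the count of the digits at a minimizer. None of these earlier results is assumed below.

\subsection{Three Standard Facts}

The proof relies on the following textbook statements.
\begin{enumerate}
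\item \emph{Optimality}~\cite{H52}: $\R_H(B)\le\R_C(B)$ for every prefix-free code $C$ for $B$.
\item \emph{Kraft inequality} \cite[Theorem~5.2.1]{CT06}: positive integers $d_1,\dots,d_n$ are the lengths of a binary prefix-free code if and only if $\sum_j2^{-d_j}\le1$.
\item \emph{Log-sum inequality} \cite[Theorem~2.7.1]{CT06}: positive numbers $a_j$ and $b_j$, with sums $a$ and $b$, satisfy $\sum_j a_j\log(a_j/b_j)\ge a\log(a/b)$.
\end{enumerate}

Sections~\ref{s:lengths} and~\ref{s:general} contain the proof. The later sections are applications: Section~\ref{s:eval} concerns the evaluation of the bound, and Section~\ref{s:ex} gives examples and proves \cite[Conjecture~1]{BHSM19}. Section~\ref{s:concl} concludes.

\section{A Bound from the Known Codeword Lengths}\label{s:lengths}

We keep the notation of~\cite{BHSM19} for the quantities under study.

\begin{definition}[Redundancy Bounds]
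Let $X=\{x_1,\dots,x_m\}$ be a subset of the symbols of some source, with probabilities $p_i=\p(x_i)$. Write $X\sqsubseteq B$ if the source $B$ contains these symbols with these probabilities. Then $\Rs(X)$ is the infimum of $\R_H(B)$ over all $B$ with $X\sqsubseteq B$. Adding the restriction $|B|=n$ or $|B|\le n$ defines $\R^{(n)}_{\min}(X)$ or $\R^{(\le n)}_{\min}(X)$, respectively.
\end{definition}

Two cases of \cite[Theorem~2]{BHSM19} are immediate. If $m=0$, then $\Rs(X)=0$, since redundancy is nonnegative and vanishes for two equally likely symbols. If $\sum_ip_i=1$, then $X$ is the only source containing $X$, and it has $m=\mathcal{T}(X)$ symbols. From now on we assume
\[
m\ge1,\qquad \beta=1-\sum_{i=1}^m p_i>0,
\]
and put $\pmin=\min_ip_i$ and $c=\lceil\beta/\pmin\rceil$. Thus $\mathcal{T}(X)=m+c$.

\begin{definition}[Admissible Lengths]
An integer vector $\ell=(\ell_1,\dots,\ell_m)$ is admissible if
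\[
Q(\ell)=1-\sum_{i=1}^m2^{-\ell_i}>0,
\]
which forces every $\ell_i\ge1$. For such a vector, let
\begin{equation}\label{e:F}
F(\ell)=\sum_{i=1}^m p_i(\ell_i+\log p_i)+\beta\log\frac{\beta}{Q(\ell)}.
\end{equation}
\end{definition}

Admissible vectors exist, for instance $(m,\dots,m)$. Since $Q(\ell)<1$, the value $F(\ell)$ is at least $\sum_ip_i\ell_i$ minus a constant. Hence $F$ attains a minimum on every nonempty set of admissible vectors.

\begin{lemma}\label{l:F}
\begin{enumerate}
\item[(a)] If $X\sqsubseteq B$, then the lengths $\ell$ that a Huffman code for $B$ gives to $X$ are admissible, and $\R_H(B)\ge F(\ell)$.
\item[(b)] If $\ell$ is admissible and $Q(\ell)=2^{-d_1}+\dots+2^{-d_k}$ with integers $d_j$, then some source $B$ with $X\sqsubseteq B$ and $|B|=m+k$ has $\R_H(B)\le F(\ell)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) The symbols outside $X$ have total probability $\beta$. Their Kraft sum is positive and at most $Q(\ell)$. By the log-sum inequality, they contribute at least $\beta\log(\beta/Q(\ell))$ to~\eqref{e:red}.

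(b) Add $k$ symbols to $X$, with probabilities $\beta2^{-d_j}/Q(\ell)$. The lengths $\ell_1,\dots,\ell_m,d_1,\dots,d_k$ have Kraft sum $1$, so they belong to a prefix-free code. By~\eqref{e:red}, its redundancy is $F(\ell)$.
\end{IEEEproof}

\section{General Bound}\label{s:general}

The following statement contains the remaining case of \cite[Theorem~2]{BHSM19}.

\begin{theorem}\label{t:main}
For $m\ge1$ and $\beta>0$,
\begin{equation}\label{e:main}
\Rs(X)=\min_{\ell\text{ admissible}}F(\ell),
\end{equation}
and this value is attained by a source with at most
\[
m+1+\lfloor\log c\rfloor\le\mathcal{T}(X)
\]
symbols. In particular, $\Rs(X)=\R^{(\le\mathcal{T}(X))}_{\min}(X)$.
\end{theorem}

\begin{IEEEproof}
Let $\ell$ minimize $F$, and let $k$ be the number of ones in the finite binary expansion of $Q(\ell)$. By Lemma~\ref{l:F}, no source containing $X$ has redundancy below $F(\ell)$, and one with $m+k$ symbols attains it. It remains to bound $k$.

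Let $\ell_i$ be a largest entry of $\ell$. Then $N=2^{\ell_i}Q(\ell)$ is an integer with $k$ ones in binary, so $N\ge2^k-1$. If $N>1$, lowering $\ell_i$ by one multiplies $Q(\ell)$ by $(N-1)/N$. The new vector is admissible, so $F$ does not decrease:
\begin{equation}\label{e:key}
p_i\le\beta\log\Bigl(1+\frac1{N-1}\Bigr)<\frac{2\beta}{N-1}.
\end{equation}
Thus $N-1<2c$, which also holds if $N=1$. Hence $2^{k-1}-1<c$, and so $k\le1+\lfloor\log c\rfloor\le c$.
\end{IEEEproof}

This completes the proof of the main theorem. Lemma~\ref{l:F} also evaluates the bounds for a given alphabet size, which are expressed in \cite[Theorem~1]{BHSM19} as a minimum over all code trees.

\begin{corollary}\label{c:n}
Let $n>m\ge1$ and $\beta>0$. Then $\R^{(n)}_{\min}(X)$ and $\R^{(\le n)}_{\min}(X)$ are attained, and both equal the minimum of $F(\ell)$ over the admissible $\ell$ for which $Q(\ell)$ has at most $n-m$ ones in binary.
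\end{corollary}

\begin{IEEEproof}
A Huffman code has Kraft sum $1$. So if $|B|\le n$ in Lemma~\ref{l:F}(a), then $Q(\ell)$ is a sum of at most $n-m$ powers of two, and has at most $n-m$ ones. Conversely, such an expansion can be given exactly $n-m$ terms by splitting terms in half, and Lemma~\ref{l:F}(b) applies.
\end{IEEEproof}

\section{Evaluation of the Bound}\label{s:eval}

In \cite[Section~IV]{BHSM19}, $\Rs(X)$ is computed by a search over code trees that is pruned with linear programs. We do not revisit that algorithm, because the proof above yields two finite closed-form expressions for the same number.

\begin{corollary}\label{c:eval}
Let $m\ge1$ and $\beta>0$.
\begin{enumerate}
\item[(a)] The minimum in~\eqref{e:main} may be restricted to vectors with $1\le\ell_i\le m+\lfloor\log c\rfloor$ for all $i$.
\item[(b)] If $B_N$ consists of $X$ and $N$ further symbols of probability $\beta/N$ each, then
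\[
\Rs(X)=\min_{1\le N\le2c}\R_H(B_N).
\]
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Take $\ell$, $k$ and $N$ from the proof of Theorem~\ref{t:main}. The code built there through Lemma~\ref{l:F}(b) has $m+k$ words and Kraft sum $1$. Its tree is therefore full, and has depth at most $m+k-1$, which gives (a). For (b), note that $N\le2c$, and apply Lemma~\ref{l:F}(b) with $Q(\ell)$ written as a sum of $N$ equal powers of two.
\end{IEEEproof}

Part (a) calls for at most $(m+\lfloor\log c\rfloor)^m$ evaluations of~\eqref{e:F}, and suits a few small known probabilities. Part (b) calls for $2c$ runs of the ordinary Huffman algorithm on at most $m+2c$ symbols. Its number of operations on real numbers is thus polynomial in $\mathcal{T}(X)$.

\section{Examples}\label{s:ex}

\subsection{General Examples}

For $m=1$ and $p_1=0.01$, the threshold $\mathcal{T}(X)$ is $100$, while Theorem~\ref{t:main} gives $8$. Corollary~\ref{c:eval}(a) leaves seven lengths to try, and the best is $\ell_1=7$, with $\Rs(X)\simeq0.00041$ bits.

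For $(p_1,p_2)=(0.49,0.5)$ we have $c=1$. The bound is then the redundancy of the source $(0.49,0.5,0.01)$, about $0.4293$ bits, in agreement with \cite[Section~V-A]{BHSM19}.

The threshold of Theorem~\ref{t:main} is met with equality by the following family. Given $m,k\ge1$, let $p_i=2^{-i}$ for $i<m$, and let $p_m=2^{-(m+k-1)}$. Then $c=2^k-1$, and the threshold is $m+k$. Being a relative entropy, $F$ vanishes exactly at $\ell_i=-\log p_i$, where $Q(\ell)=(2^k-1)p_m$ has $k$ ones. By Corollary~\ref{c:n}, the value $\Rs(X)=0$ cannot be reached with fewer than $m+k$ symbols.

\subsection{The Conjecture for Two Known Probabilities}

Conjecture~1 of~\cite{BHSM19} has three parts. The first is the immediate case $p_1+p_2=1$. The other two are as follows.

\begin{theorem}\label{t:two}
Let $m=2$ and $p_1+p_2<1$.
\begin{enumerate}
\item[(a)] If $p_1\ge1/2$, and $x'$ has probability $p_2/(1-p_1)$, then
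\[
\Rs(X)=\Rs(\{x_1\})+(1-p_1)\Rs(\{x'\}).
\]
The case $p_2\ge1/2$ is symmetric.
\item[(b)] If $p_1,p_2<1/2$, then $\Rs(X)$ is the minimum of $F$ over the pairs $\ell\ne(1,1)$ with
\[
\ell_i\in\{\lfloor-\log p_i\rfloor,\lceil-\log p_i\rceil\},\qquad i=1,2.
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Let $\ell$ minimize $F$. Put $u=2^{-\ell_1}$, $v=2^{-\ell_2}$, $Q=1-u-v$ and $\lambda=\beta/Q$. Admissibility gives $Q\ge1/4$, so $u,v\le2Q$. Raising $\ell_1$ by one, or lowering it by one when $u<Q$, cannot decrease $F$. This gives, respectively,
\begin{equation}\label{e:local}
p_1\ge\beta\log\Bigl(1+\frac{u}{2Q}\Bigr),\qquad
p_1\le\beta\log\frac{Q}{Q-u}.
\end{equation}
By concavity of the logarithm, $\log(1+t)\ge t$ on $[0,1]$, $\log(1+t)\ge5t/4$ on $[0,1/4]$, and $-\log(1-t)\le2t$ on $[0,1/2]$. Hence
\begin{gather}
p_1\ge\lambda u/2,\label{e:A}\\
\tfrac58\lambda u\le p_1\le2\lambda u\qquad\text{if }u\le Q/2.\label{e:B}
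\end{gather}
The same inequalities hold for $p_2$ and $v$. Also, exchanging the two lengths shows that a strictly more likely symbol cannot have the longer one.

(a) Here $p_1>p_2$, so $u\ge v$. If $u\le1/4$, then $Q\ge1/2>\beta$, and~\eqref{e:B} gives $p_1<1/2$. Hence $\ell_1=1$. Let $h$ be the binary entropy, and let $F'$ be the function~\eqref{e:F} for $\{x'\}$. For integers $d\ge1$, substitution gives
\[
F(1,1+d)=1-h(p_1)+(1-p_1)F'(d).
\]
Theorem~\ref{t:main} for $\{x_1\}$, where $c=1$, shows that $\Rs(\{x_1\})=1-h(p_1)$. Minimizing over $d$ proves (a).

(b) All the listed pairs are admissible. By symmetry, it suffices to prove $u/2<p_1<2u$.

Suppose that $p_1\le u/2$. By~\eqref{e:A}, $\beta\le Q$, so $p_2\ge v+u/2>p_1$. Thus $u\le v<p_2<1/2$, and so $u\le v\le1/4\le Q/2$. Now~\eqref{e:B} gives $\lambda\le4/5$ and $p_2\le2\lambda v$. This leads to the contradiction
\[
1=p_1+p_2+\beta\le\tfrac12u+\tfrac45(1+v-u)<1.
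\]

Suppose instead that $p_1\ge2u$. Then $u\le1/8$ and $Q\ge3/8$, so $\lambda\ge1$ by~\eqref{e:B}. Moreover, \eqref{e:local} and $\ln(1+t)\le t$ give
\begin{equation}\label{e:C}
\beta\ge2(Q-u)\ln2.
\end{equation}
If $v\le1/4$, we use $p_2\ge v/2$ from~\eqref{e:A}, and $2\ln2>4/3$, to obtain the contradiction
\[
1\ge2u+\tfrac12v+\tfrac43(1-v-2u)=\tfrac43-\tfrac23u-\tfrac56v\ge\tfrac{25}{24}.
\]
If $v=1/2$, comparing $\ell$ with the admissible pair $(\ell_1-1,2)$ gives $p_2\ge p_1+\beta\log\frac{3/4-2u}{1/2-u}$. Therefore
\begin{equation}\label{e:D}
1=p_1+p_2+\beta\ge4u+\beta\log\frac{3-8u}{1-2u}.
\end{equation}
For $u=1/8$ we have $\beta\ge Q=3/8$, and the right side of~\eqref{e:D} is at least $\frac12+\frac38\log\frac83>1$. For $u\le1/16$, the fraction is at least $20/7>\mathrm{e}$, and $\beta\ge(1-4u)\ln2$ by~\eqref{e:C}. The right side again exceeds $1$, so both cases are impossible.
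\end{IEEEproof}

\section{Conclusions}\label{s:concl}

When some, but not all, of the probability of a finite source is assigned to known symbols, the least redundancy of a binary Huffman code is the minimum of one explicit function of their codeword lengths. The binary digits of the unused Kraft sum give an extremal source, and the one-bit comparison~\eqref{e:key} bounds its size. This proves the theorem of Blanes et al.\ with a logarithmic threshold. The same function gives finite formulas for the bound and settles their conjecture for two known probabilities.

\begin{thebibliography}{9}

\bibitem{Gal78}
R.~G. Gallager, ``Variations on a theme by Huffman,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, no.~6, pp.~668--674, 1978.

\bibitem{Joh80}
O.~Johnsen, ``On the redundancy of binary Huffman codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~26, no.~2, pp.~220--222, 1980.

\bibitem{MA87}
B.~L. Montgomery and J.~Abrahams, ``On the redundancy of optimal binary prefix-condition codes for finite and infinite sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~33, no.~1, pp.~156--160, 1987.

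\bibitem{MPK12}
S.~Mohajer, P.~Pakzad, and A.~Kakhbod, ``Tight bounds on the redundancy of Huffman codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~11, pp.~6737--6746, 2012; arXiv:cs/0508039.

\bibitem{BHSM19}
I.~Blanes, M.~Hern\'andez-Cabronero, J.~Serra-Sagrist\`a, and M.~W. Marcellin, ``Lower bounds on the redundancy of Huffman codes with known and unknown probabilities,'' \emph{IEEE Access}, vol.~7, pp.~115857--115870, 2019; arXiv:1809.05454.

\bibitem{LV06}
Z.~Lotker and P.~Vit\'anyi, ``Tales of Huffman,'' arXiv:cs/0612133, 2006.

\bibitem{H52}
D.~A. Huffman, ``A method for the construction of minimum-redundancy codes,'' \emph{Proc. IRE}, vol.~40, no.~9, pp.~1098--1101, 1952.

\bibitem{CT06}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\end{thebibliography}

\end{document}
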